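# Ordering of bipartite entanglement by temperature and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether lowering the fictitious temperature conjugate to the purity of a random bipartite pure state makes it more entangled in the sense of local operations and classical communication. We prove that it does, in all finite dimensions and for all real inverse temperatures: parties who know their state can turn a sample of the colder ensemble into an exact sample of the hotter one. For independent samples at two distinct fixed temperatures and a balanced bipartition, we find the large-$N$ probability that the colder state converts into the hotter. It equals one precisely when the two lie in different phases or both lie in the low-temperature phase. Finally, the Haar ensemble in dimensions $N\le M$ converts into the one in dimensions $2\le N'\le M'$ if and only if $N'\le N$ and $(N'-1)(M'-1)\le(N-1)(M-1)$.

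PACS numbers: 03.67.Mn, 03.65.Ud, 02.10.Yn

---

A bipartite pure state is unambiguously more entangled than another when it can be turned into it by local operations and classical communication (LOCC) [1]. This order is partial, and no single number captures it: two large Haar random states are typically incomparable [2]. The statistical mechanics of entanglement, on the other hand, is built on a single number. Facchi, Marzolino, Parisi, Pascazio and Scardicchio [3] weighted states by their purity at a fictitious inverse temperature $\beta$, described the states with larger $\beta$ as more entangled, and found phase transitions in the Schmidt spectrum.

In this Letter we ask whether that temperature orders entanglement itself, and whether LOCC can detect the transitions. We first show that the ensembles of [3] are totally ordered at every finite size. We then compute, for large balanced systems, the probability that two independent samples are ordered. We finally determine which Haar ensembles of different dimensions are ordered. The phase diagram has been studied for several entropies, one at a time, in [4]. The convertibility of independent states was studied numerically in [5] and rigorously in [2], for two samples of the same Haar ensemble. Closest in method are the positive dependence of Wishart eigenvalues in the coordinatewise order [6] and the preservation of the dominance order by Markov chains on Young diagrams [7]. To our knowledge, statements (I)–(III) below are new.

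Let $\mathcal H=\mathbb C^N\otimes\mathbb C^M$, with $2\le N\le M$. Let $\lambda_1>\dots>\lambda_N>0$ be the Schmidt coefficients of a state, with $\sum_i\lambda_i=1$, and let $\pi_{AB}=\sum_i\lambda_i^2$ be its purity. The ensemble $\nu_\beta=\nu_\beta^{N,M}$ of [3] has density proportional to

$$
p(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{M-N}\,e^{-\beta N^3\pi_{AB}},\qquad\beta\in\mathbb R. \tag{1}
$$

The Haar measure corresponds to $\beta=0$ [8], and "colder" will always mean larger $\beta$. By Nielsen's theorem [1], a deterministic LOCC conversion $\lambda\to\lambda'$ exists if and only if

$$
T_k(\lambda)\ge T_k(\lambda')\ \text{ for all }k,\qquad T_k(\lambda)=\sum_{j>k}\lambda_j, \tag{2}
$$

the shorter spectrum being padded with zeros.

We call a bounded measurable function $f$ a *monotone* if $\lambda\to\lambda'$ implies $f(\lambda)\ge f(\lambda')$. We write $\nu\Rightarrow\nu'$ if the two ensembles can be coupled so that $\lambda\to\lambda'$ almost surely. Parties who know their sample of $\nu$ can then draw a target from the conditional law, run Nielsen's protocol and apply random local unitaries. The outcome is an exact sample of $\nu'$. By Strassen's theorem [9], $\nu\Rightarrow\nu'$ holds if and only if $\langle f\rangle_\nu\ge\langle f\rangle_{\nu'}$ for every monotone.

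**(I)** *For all $2\le N\le M$ and all real $\beta>\beta'$, one has $\nu_\beta\Rightarrow\nu_{\beta'}$.*

The proof uses coordinates in which the Boltzmann weight factorizes. Set

$$
y_k=\sum_{i\le k}(\lambda_i-\lambda_{k+1}),\qquad 1\le k<N. \tag{3}
$$

These are Helmert's contrasts, a discrete form of the excess wealth transform [10]. With $y_0=0$ we have $y_k-y_{k-1}=k(\lambda_k-\lambda_{k+1})$ and $y_{N-1}=1-N\lambda_N$. The ordered spectra are thus mapped affinely onto $Y=\{0<y_1<\dots<y_{N-1}<1\}$. This set is convex and closed under the coordinatewise maximum $\vee$ and minimum $\wedge$.

Let $h_k=(1,\dots,1,-k,0,\dots,0)$, with $k$ ones. These vectors are orthogonal, and

$$
\lambda=\frac{(1,\dots,1)}N+\sum_k\frac{y_k\,h_k}{k(k+1)},\qquad
\pi_{AB}=\frac1N+\sum_k\frac{y_k^2}{k(k+1)}. \tag{4}
$$

The partial sums of $h_k$ are nonnegative, so every monotone is a nonincreasing function of each $y_k$.

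Write $D_k=h_k\cdot\nabla=k(k+1)\,\partial/\partial y_k$. From (1), $D_k\ln p$ equals $\sum_{i\le k}\phi(\lambda_i)$ plus a function of $\lambda_{k+1},\dots,\lambda_N$ alone, where

$$
\phi(x)=\frac{2(k+1)}{x-\lambda_{k+1}}+\sum_{j>k+1}\frac2{x-\lambda_j}+\frac{M-N}x-2\beta N^3x. \tag{5}
$$

The temperature enters only the linear term, so $\phi$ is convex on $x>\lambda_{k+1}$ for either sign of $\beta$. For $l<k$ the direction $h_l$ leaves $\lambda_{k+1},\dots,\lambda_N$ fixed, and therefore

$$
D_lD_k\ln p=\sum_{i\le l}\big[\phi'(\lambda_i)-\phi'(\lambda_{l+1})\big]\ge0. \tag{6}
$$

For $y,y'\in Y$, the parallelogram with vertices $y\wedge y'$, $y$, $y'$, $y\vee y'$ lies in $Y$. Its sides are nonnegative vectors with disjoint supports. Integrating (6) over it gives $p(y\vee y')\,p(y\wedge y')\ge p(y)\,p(y')$. By the FKG inequality [11], nonincreasing functions are positively correlated under any density with this property. Hence, for any two monotones and any real $\beta$,

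$$
\langle fg\rangle_\beta\ge\langle f\rangle_\beta\langle g\rangle_\beta. \tag{7}
$$

Now $g=e^{-(\beta-\beta')N^3\pi_{AB}}$ is a monotone, so $\langle f\rangle_\beta=\langle fg\rangle_{\beta'}/\langle g\rangle_{\beta'}\ge\langle f\rangle_{\beta'}$. This proves (I).

One might expect (I) to reflect an ordering of the iso-purity manifolds, but for $N=6$ and large $M$ these are *not* ordered. Let $d_n(q)$ be the largest determinant of an $n$-level spectrum of purity $q$. The product of three numbers with given sum and sum of squares is largest when the two smaller ones coincide. So the maximizer is $(u,v,\dots,v)$ with $u\ge v$, and $(\ln d_n)'=-1/(2uv)$. As $q\downarrow1/5$, this derivative tends to $-25/2$ for $n=5$, and to $-45/4$ for $n=6$, where $u=1/3$ and $v=2/15$. Thus $d_5/d_6$ strictly decreases just above $1/5$.

By Laplace's method, $\Pr(\lambda_6<\epsilon\mid\pi_{AB}=q)^{1/M}$ tends as $M\to\infty$ to $\epsilon\,[d_5(q)+o(1)]/d_6(q)$, where $o(1)$ refers to $\epsilon\to0$. For small $\epsilon$ and large $M$, the monotone $\mathbf 1\{\lambda_6\ge\epsilon\}$ therefore has the larger mean at the larger of two such purities.

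We now turn to independent samples, and take $M=N$. Let $P_N(\beta,\beta')$ be the probability that $\lambda\to\lambda'$ when $\lambda\sim\nu_\beta$ and $\lambda'\sim\nu_{\beta'}$ are independent. By (I), it is nondecreasing in $\beta$ and nonincreasing in $\beta'$. It is known that $P_N(0,0)\to0$ [2].

We need the densities of $x=N\lambda$ found in [3]. For $\beta\ge\beta_+=2$, $\rho_\beta$ is the semicircle with center $1$ and radius $\sqrt{2/\beta}$. For $0\le\beta<2$ it can be written, with $2<a\le4$, as

$$
\rho_\beta(x)=\frac{c+\beta x}{\pi}\sqrt{\frac{a-x}{x}},\qquad
\beta=\frac{8(4-a)}{a^3},\qquad c=\frac{4(a-2)}{a^2}. \tag{8}
$$

Near the origin $\rho_\beta\sim\pi^{-1}\sqrt{\kappa/x}$, with $\kappa(\beta)=16(a-2)^2/a^3$. Both $a$ and $\kappa$ strictly decrease with $\beta$. Moreover $\kappa(0)=1$, and $\kappa\sim(2-\beta)^2/8$ as $\beta\uparrow2$.

Let $\xi_1<\xi_2<\cdots$ be the Bessel point process, the limit of the smallest eigenvalues of square complex Wishart matrices. We scale it so that $\xi_1$ is exponential with mean one [12]. With an independent copy $\xi'$, define

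$$
G(\theta)=\Pr\Big(\theta\sum_{j\le k}\xi_j\ge\sum_{j\le k}\xi'_j\ \text{ for all }k\ge1\Big),\qquad\theta>1. \tag{9}
$$

**(II)** *For $M=N$ and fixed real $\beta>\beta'$,*

$$
\lim_{N\to\infty}P_N(\beta,\beta')=
\begin{cases}
G(\beta'/\beta), & \beta'<\beta<0,\\
G\big(\kappa(\beta')/\kappa(\beta)\big), & 0\le\beta'<\beta<2,\\
1, & \text{otherwise.}
\end{cases} \tag{10}
$$

*The function $G$ is continuous, satisfies $0<G(\theta)\le\theta/(1+\theta)$, and obeys $1-G(\theta)\sim1/\theta$ as $\theta\to\infty$.*

We start with $\beta'\ge0$ and use (I) to remove the trace constraint. Consider the gas $0<x_1<\dots<x_N$, now in increasing order, with density proportional to

$$
\prod_{i<j}(x_i-x_j)^2\prod_ie^{-NV(x_i)},\qquad V(x)=\beta x^2+\zeta x. \tag{11}
$$

Here $\zeta=2c-\beta a$ for $\beta<2$, and $\zeta=-2\beta$ otherwise. The density $\rho_\beta$ solves the saddle point equation of this gas [3]. The effective potential $V(x)-2\int\ln|x-z|\,\rho_\beta(z)\,dz$ is strictly convex off the support and has zero slope at the soft edges. It is thus minimal only on the support. Under this condition the empirical measure converges in probability to $\rho_\beta$, and the extreme particles converge to the edges [13]. In particular $\bar x=N^{-1}\sum_ix_i\to1$.

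Given $\bar x$, the normalized spectrum $x/(N\bar x)$ has exactly the law $\nu_{\beta\bar x^2}$. Let $\hat P_N$ be the conversion probability for two independent normalized gases. For small $\epsilon>0$, the monotonicity of $P_N$ gives

$$
\hat P_N(\beta-\epsilon,\beta'+\epsilon)-o(1)\le P_N(\beta,\beta')\le\hat P_N\big(\beta+\epsilon,(\beta'-\epsilon)^+\big)+o(1). \tag{12}
$$

So $P_N$ and $\hat P_N$ have the same limit wherever that of $\hat P_N$ is continuous. With $\Sigma_k=x_1+\dots+x_k$, and primes denoting the hotter gas, the conversion event is

$$
\Sigma_k/\bar x\ge\Sigma'_k/\bar x'\quad\text{for all }k<N. \tag{13}
$$

Suppose that $\beta$ and $\beta'$ are both below $2$ or both above $2$. We claim that, for small $\delta>0$, all inequalities (13) with $k>\delta N$ hold with probability tending to one. Uniformly in $u$, $\Sigma_{\lfloor uN\rfloor}/N$ converges to $L_\beta(u)=\int_0^uF_\beta^{-1}$, where $F_\beta$ is the distribution function of $\rho_\beta$. We first check that $L_\beta>L_{\beta'}$ on $(0,1)$. For two semicircles this follows by dilation.

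For the densities (8), $x(\rho_\beta^2-\rho_{\beta'}^2)$ is a polynomial of degree at most three on $[0,a]$. It is negative at both ends, since $\kappa<\kappa'$ and $a<a'$. So it changes sign at most twice, and exactly twice because the masses are equal. Hence $F_\beta-F_{\beta'}$ changes sign once, from negative to positive. As the means are equal, $L_\beta>L_{\beta'}$.

This settles $\delta N<k\le(1-\delta)N$. For larger $k$, the upper edge of $\rho_{\beta'}$ lies beyond that of $\rho_\beta$. So, if $\delta$ is small, each of the top $\delta N$ normalized particles of the hotter gas exceeds all those of the colder gas, and the claim follows. If $\beta>\beta'>2$, the same reasoning applies at the lower edge. By (12), $P_N\to1$ whenever $\beta>\beta'\ge2$.

Below $\beta_+$ the outcome is decided at the hard edge. Let $K_\gamma$ be the kernel of the projection of $L^2(0,\infty)$ onto the functions $x^{\gamma/2}e^{-NV(x)/2}Q(x)$, with $Q$ a polynomial of degree less than $N$. The gas (11) is determinantal with kernel $K_0$. Let $H_\alpha$ be the kernel of the unitary ensemble of size $2N$ with weight $|s|^{2\alpha}e^{-NV(s^2)}$ on $\mathbb R$. The classical separation of even and odd polynomials gives

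$$
H_\alpha(s,t)=\sqrt{|st|}\,\big[K_{\alpha-1/2}(s^2,t^2)+\operatorname{sgn}(st)\,K_{\alpha+1/2}(s^2,t^2)\big]. \tag{14}
$$

The equilibrium density of this ensemble is $\omega(s)=|s|\rho_\beta(s^2)$, and $\omega(0)=\sqrt\kappa/\pi>0$.

We use two known facts, valid for confining real analytic potentials with $\omega(0)>0$. First, on the scale $1/(2N\omega(0))$, the rescaled kernel $|st|^{-\alpha}H_\alpha$ converges locally uniformly to a limit that does not depend on the potential [14]. Taking $\alpha=1/2$, extracting the even part and comparing with the Wishart case $\beta=0$, we obtain

$$
\kappa N^2(x_1,\dots,x_k)\to(\xi_1,\dots,\xi_k)\quad\text{in law, for each fixed }k. \tag{15}
$$

Second, $H_0(s,s)/2N\to\omega(s)$ uniformly in a neighborhood of the origin [15].

The second fact controls $1\ll k\le\delta N$. Let $m_\gamma(t)=\int_0^tK_\gamma(x,x)\,dx$. Its derivative in $\gamma$ is the covariance of the number of particles below $t$ with $\sum_i\ln x_i$, namely

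$$
\tfrac12\iint\big(\mathbf 1_{x\le t}-\mathbf 1_{z\le t}\big)(\ln x-\ln z)\,K_\gamma(x,z)^2\,dx\,dz\le0.
$$

The ranges of $K_{-1/2}$ and $K_{3/2}$ lie in a common space of dimension $N+1$, so $m_{-1/2}\le m_{3/2}+1\le m_{1/2}+1$. Hence $m_0$ is within $1/2$ of $(m_{-1/2}+m_{1/2})/2$. Equation (14) with $\alpha=0$ now gives

$$
\Big|m_0(t)-\tfrac2\pi N\sqrt{\kappa t}\,(1+\varepsilon)\Big|\le\tfrac12, \tag{16}
$$

where $\varepsilon$ is uniformly small for small $t$ and large $N$.

The number of particles below $t$ is a sum of independent Bernoulli variables [16]. Given $\eta>0$, apply the Chernoff bound at $t=(1\pm\eta)\pi^2k^2/(4\kappa N^2)$. This yields positive constants $\delta,k_0,c_\eta$ such that, for large $N$,

$$
\Pr\Big(\Big|\frac{4\kappa N^2x_k}{\pi^2k^2}-1\Big|>\eta\Big)\le2e^{-c_\eta k},\qquad k_0\le k\le\delta N. \tag{17}
$$

By (15) and (17), $\xi_k\sim\pi^2k^2/4$ almost surely. The ratios $\sum_{j\le k}\xi'_j/\sum_{j\le k}\xi_j$ thus tend to one, and their supremum is attained if it exceeds one. Each ratio has a continuous law, so $G$ is continuous on $(1,\infty)$.

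Take two independent gases with parameters in $[0,2)$, possibly equal. Let $r_N\to r$ in probability, with $\theta=r\kappa'/\kappa>1$. Sum (17) over $k$, with $\eta$ small. The inequalities $r_N\Sigma_k\ge\Sigma'_k$ with $k_1\le k\le\delta N$ then hold simultaneously with probability arbitrarily close to one, once $k_1$ and $N$ are large. The remaining finitely many are governed by (15). Therefore

$$
\Pr\big(r_N\Sigma_k\ge\Sigma'_k\ \text{ for all }k\le\delta N\big)\to G(r\kappa'/\kappa). \tag{18}
$$

The choice $r_N=\bar x'/\bar x$, together with (12), proves the second line of (10).

For two Haar states and $r>1$, the inequalities with $k>\delta N$ hold by the law of large numbers. So (18) also gives

$$
\Pr\big(r_NT_k(\lambda)\ge T_k(\lambda')\ \text{ for all }k\ge0\big)\to G(r). \tag{19}
$$

Incidentally, this identifies the limit law of Vidal's optimal success probability $\min_kT_k(\lambda)/T_k(\lambda')$ [17] in the balanced case, which was observed numerically in [5].

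We next prove the bounds on $G$. The condition $k=1$ in (9) has probability $\theta/(1+\theta)$, which is the upper bound. For positivity, consider the events $\{\theta T_{N-k}(\lambda)\ge T_{N-k}(\lambda')\}$ for two Haar states. Each has probability at least $1/2$ by symmetry. Their intersections are positively correlated, by (7) applied to $\lambda$ and then to $\lambda'$. Passing to the limit, $G(\theta)$ is at least $2^{-k_1}$ times the probability that the inequalities in (9) hold for all $k>k_1$. The latter is positive for large $k_1$.

For large $\theta$, note that all conditions $k\ge2$ in (9) hold if

$$
\xi'_j\le j^2\theta^{1/4}\quad\text{and}\quad\xi_j\ge2j^2\theta^{-3/4}\quad\text{for all }j\ge2.
$$

By (16), the mean number of points $\xi_j\le t$ is $m(t)=2\sqrt t/\pi+O(1)$. Their density is bounded near the origin, so also $m(t)\le C\min(t,\sqrt t)$. By the Chernoff bound, the first requirement fails at $j$ with probability at most $e^{-j\theta^{1/8}/C}$. Since $\Pr(\xi_j\le t)\le m(t)^j/j!$, the second fails with probability $O(\theta^{-3/2})$ at $j=2$, and at most $(C\theta^{-3/8})^j$ at $j\ge3$. Hence

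$$
1-G(\theta)=\frac1{1+\theta}+O(\theta^{-9/8}). \tag{20}
$$

If $0\le\beta'<2\le\beta$, we bound $P_N(\beta,\beta')$ below by $P_N(2-\epsilon,\beta')$. Since $\kappa(2-\epsilon)\to0$ as $\epsilon\to0$, we get $P_N\to1$.

It remains to treat negative temperatures, where the largest coefficient separates from the others [3,4]. Fix $\beta<0$ and put $n=N-1$, $w=|\beta|N^3$, $\tau=1-\lambda_1$ and $\sigma_j=\lambda_{j+1}/\tau$. With respect to $d\tau\,\nu_0^{n,n}(d\sigma)$, the density (1) is proportional to

$$
\tau^{n^2-1}e^{-wE}\prod_j(1-\tau-\tau\sigma_j)_+^2,\qquad
E=1-\pi_{AB}(\lambda)=2\tau-\tau^2-\tau^2\pi_{AB}(\sigma). \tag{21}
$$

On its support $\tau\le E\le2\tau$, because $\pi_{AB}\le\lambda_1$. The product is at most one, and it is bounded below for $\tau\le\tau_*=4/(|\beta|N)$. If $\Gamma$ is a gamma variable of shape $n^2$, it follows that

$$
\Pr(\tau>\tau_*)\le C\,2^{n^2}\Pr(\Gamma>4n^2)\le C\,(8e^{-3})^{n^2}\to0.
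$$

For $\tau\le\tau_*$, the density (21) equals $\tau^{n^2-1}e^{-2w\tau+O(N)}$. Fixed relative deviations of $\Gamma$ have probability exponentially small in $N^2$, so $N\tau\to1/(2|\beta|)$ in probability.

Given $\tau\le\tau_*$, the law of $\sigma$ has density proportional to $[1+O(1/N)]\,e^{\gamma X}$ with respect to $\nu_0^{n,n}$. Here $X=n\,\pi_{AB}(\sigma)$, and $\gamma=w\tau^2/n$ is bounded. Under the Haar measure $X\to2$ in probability, and $\langle X\rangle\le2$ [8]. Moreover $\pi_{AB}^{1/4}$ is the Schatten 4-norm of the coefficient matrix, which is 1-Lipschitz on the unit sphere. Lévy's inequality [18] gives

$$
\Pr(X>z)\le e^{-(n^2-1)\sqrt{z/n}/4}\le e^{-nz/8},\qquad64\le z\le n.
$$

Thus $e^{\gamma X}$ is uniformly integrable, and the law of $\sigma$ approaches $\nu_0^{n,n}$ in total variation.

Now $T_k(\lambda)=\tau\,T_{k-1}(\sigma)$. For $\beta'<\beta<0$, Eq. (19) with $r_N=\tau/\tau'\to\beta'/\beta$ gives the first line of (10). For $\beta'<0\le\beta$ we have $P_N(\beta,\beta')\ge P_N(-\epsilon,\beta')\to G(|\beta'|/\epsilon)$, which tends to one as $\epsilon\to0$. This completes the proof of (II).

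The probability that the conversion is impossible can therefore serve as an order parameter. For fixed $0\le\beta'<\beta_+$, Eqs. (10) and (20) give

$$
1-\lim_{N\to\infty}P_N(\beta,\beta')\sim\frac{(\beta_+-\beta)^2}{8\,\kappa(\beta')},\qquad\beta\uparrow\beta_+, \tag{22}
$$

and it vanishes for $\beta\ge\beta_+$. For fixed $\beta'<0$ it vanishes linearly, like $\beta/\beta'$, as $\beta\uparrow0$. The point $\beta_-=-2/27$ of [3] does not appear in (10), in agreement with its lying on a metastable branch [4].

We finally compare different bipartitions, balanced or not, at $\beta=0$.

**(III)** *Let $2\le N\le M$ and $2\le N'\le M'$. Then $\nu_0^{N,M}\Rightarrow\nu_0^{N',M'}$ if and only if*

$$
N'\le N\quad\text{and}\quad(N'-1)(M'-1)\le(N-1)(M-1). \tag{23}
$$

The first condition is necessary because the Schmidt rank cannot increase. For the second, the change of variables leading to (21) shows that $\Pr(T_1<\epsilon)$ is of exact order $\epsilon^{(N-1)(M-1)}$ as $\epsilon\to0$. This probability cannot decrease in a conversion.

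For sufficiency we couple two diffusions that have these ensembles as equilibria. In the coordinates $T_1,\dots,T_{N-1}$, take the generator

$$
p^{-1}\sum_{k,l}\partial_l\big(pA_{kl}\,\partial_k\big)=\sum_{k,l}A_{kl}\,\partial_k\partial_l+\sum_kB_k\,\partial_k,\qquad A_{kl}=\min(T_k,T_l)-T_kT_l.
$$

This is a Wright–Fisher diffusion with level repulsion, of the kind studied in [19]. One has $\sum_l\partial_lA_{kl}=N-k-NT_k$. The vector field $\sum_lA_{kl}\partial_l$ equals $\sum_{j>k}\lambda_j\partial_{\lambda_j}-T_k\sum_i\lambda_i\partial_{\lambda_i}$, and $p$ is homogeneous of degree $N(M-1)$. Hence

$$
B_k=(N-k)(M-k)-NM\,T_k-2\sum_{i\le k<j}\frac{\lambda_j}{\lambda_i-\lambda_j}. \tag{24}
$$

This expression is smooth on all weakly ordered spectra with $\lambda_k>\lambda_{k+1}$. The function $v/(u-v)$ is convex in each variable for $u>v\ge0$. Also $\partial_l=\partial_{\lambda_{l+1}}-\partial_{\lambda_l}$, and for $l\ne k$ the indices $l$ and $l+1$ lie on the same side of the cut at $k$. Therefore

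$$
\partial_lB_k\ge0\quad\text{for }l\ne k. \tag{25}
$$

The diffusion does not reach the boundary. To see this, let $\ell$ be one of the functions $\lambda_k-\lambda_{k+1}$ or $\lambda_N$ that define the facets. In each case $p\sum A_{kl}\,\partial_k\ell\,\partial_l\ell\le C\ell$. A smooth cutoff that passes from $0$ to $1$ on $\epsilon^2<\ell<\epsilon$, as a function of $\ln\ell/\ln\epsilon$, thus has Dirichlet energy $O(1/|\ln\epsilon|)$. Multiplying these cutoffs shows that the constant $1$ lies in the form domain of the killed diffusion, with zero energy. So there is no killing [20].

The domain is connected and $A$ is positive definite on it, so only constants have zero energy. By the spectral theorem, any initial law with bounded density relative to $\nu_0^{N,M}$ relaxes to $\nu_0^{N,M}$.

Let $B'$ be the drift for the dimensions $N',M'$. Padding with zeros does not change the last sum in (24). So, at a spectrum $T'$ of the second system and for $k<N'$,

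$$
B_k(T')-B'_k(T')=(N-k)(M-k)-(N'-k)(M'-k)-(NM-N'M')\,T'_k. \tag{26}
$$

This is affine in $T'_k\in[0,1-k/N']$. At the right endpoint it equals $k(N-N')(M-N')/N'\ge0$. At the left endpoint it is affine in $k$, nonnegative at $k=1$ by (23), and equal to $(N-N')(M-N')\ge0$ at $k=N'$. Hence (26) is nonnegative.

Run the two diffusions together, with covariation $2[\min(u,v)-uv]\,dt$ between any two coordinates $u,v$ of $(T,T')$. This matrix is twice a Brownian bridge covariance, so it is continuous and nonnegative definite, and the joint process exists [21]. Its marginals are the diffusions above, whose laws are unique because their coefficients are smooth and elliptic in the interior.

Start from the product of the two ensembles, conditioned on $\lambda\to\lambda'$. This event has positive probability, as one sees by taking $\lambda$ nearly uniform. Put $Z_k=T'_k-T_k$. For $k\ge N'$ we always have $Z_k\le0$. For $k<N'$ the quadratic variation satisfies $d[Z_k]\le2|Z_k|\,dt$, so $Z_k$ has no local time at zero, by the Yamada–Watanabe argument [21].

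Stop the process when it leaves a compact set. Use (26), and then integrate (25) along the segment from $T$ to $T'$. Whenever $Z_k>0$, this gives

$$
B'_k(T')-B_k(T)\le B_k(T')-B_k(T)\le C\sum_lZ_l^+.
$$

Tanaka's formula and Gronwall's lemma give $\langle\sum_kZ_k^+\rangle=0$ for the stopped process. Exhausting the domain by compact sets, we find that $\lambda\to\lambda'$ holds at all times. Both marginals relax to equilibrium, so the inequality between the means of any monotone passes to the two ensembles. This proves (III).

At fixed total dimension $NM$, the quantity $(N-1)(M-1)=NM+1-N-M$ grows as the cut becomes more balanced. The rise of Page's mean entropy towards the middle cut [8] is thus shared by every monotone, at every finite size.

**Conclusions.** The fictitious temperature was introduced to fix one measure of entanglement, and it turns out to order all of them. This holds for either sign of $\beta$ and without a thermodynamic limit, although the corresponding statement at fixed purity is false. For balanced bipartitions the phase transitions acquire an operational meaning: they are the points at which a colder state becomes almost surely convertible into an independent hotter one. For Haar states, two integers decide whether one ensemble converts into another.

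We have not determined the order when temperature and dimensions vary together, nor the limit in (10) for unbalanced bipartitions. A closed form for $G$ is also unknown to us.

---

[1] M. A. Nielsen, Phys. Rev. Lett. **83**, 436 (1999).

[2] V. Jain, M. Kwan and M. Michelen, "Entangled states are typically incomparable," arXiv:2406.03335.

[3] P. Facchi, U. Marzolino, G. Parisi, S. Pascazio and A. Scardicchio, Phys. Rev. Lett. **101**, 050502 (2008), arXiv:0712.0015.

[4] A. De Pasquale, P. Facchi, G. Parisi, S. Pascazio and A. Scardicchio, arXiv:0911.3888; C. Nadal, S. N. Majumdar and M. Vergassola, arXiv:0911.2844; P. Facchi, G. Florio, G. Parisi, S. Pascazio and K. Yuasa, arXiv:1302.3383.

[5] F. D. Cunden, P. Facchi, G. Florio and G. Gramegna, "Volume of the set of LOCC-convertible quantum states," arXiv:1910.04646.

[6] R. L. Dykstra and J. E. Hewett, Ann. Statist. **6**, 235 (1978).

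[7] A. Bufetov and V. Gorin, "Stochastic monotonicity in Young graph and Thoma theorem," arXiv:1411.3307.

[8] E. Lubkin, J. Math. Phys. **19**, 1028 (1978); S. Lloyd and H. Pagels, Ann. Phys. (N.Y.) **188**, 186 (1988); D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[9] V. Strassen, Ann. Math. Statist. **36**, 423 (1965). The relation $\Rightarrow$ is the stochastic majorization of S. E. Nevius, F. Proschan and J. Sethuraman, Ann. Statist. **5**, 263 (1977).

[10] M. Shaked and J. G. Shanthikumar, *Stochastic Orders* (Springer, New York, 2007).

[11] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971); for densities, S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[12] A. Edelman, SIAM J. Matrix Anal. Appl. **9**, 543 (1988); P. J. Forrester, Nucl. Phys. B **402**, 709 (1993).

[13] G. Borot and A. Guionnet, Commun. Math. Phys. **317**, 447 (2013), arXiv:1107.1167, Theorem 1.1 and Proposition 2.1.

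[14] A. B. J. Kuijlaars and M. Vanlessen, Commun. Math. Phys. **243**, 163 (2003), arXiv:math-ph/0305044, Theorem 1.1 and Remark 1.2.

[15] V. Totik, Adv. Appl. Math. **25**, 322 (2000); P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Commun. Pure Appl. Math. **52**, 1335 (1999).

[16] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surveys **3**, 206 (2006).

[17] G. Vidal, Phys. Rev. Lett. **83**, 1046 (1999).

[18] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, Providence, 2001). On $S^d$, a 1-Lipschitz function exceeds its median by $\epsilon$ with probability at most $e^{-(d-1)\epsilon^2/2}$.

[19] A. Borodin and G. Olshanski, Probab. Theory Relat. Fields **144**, 281 (2009).

[20] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes* (de Gruyter, Berlin, 2011), Sec. 1.6.

[21] For weak existence up to the exit time with continuous coefficients, see N. Ikeda and S. Watanabe, *Stochastic Differential Equations and Diffusion Processes* (North-Holland, Amsterdam, 1989), Chap. IV. For the local time, see D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion* (Springer, Berlin, 1999), Sec. IX.3. Comparison under a condition like (25) follows the method of C. Geiß and R. Manthey, Stoch. Process. Appl. **53**, 23 (1994).
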